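# Initialization-Free Distributed GNE Algorithms with the Fewest Multiplier Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Generalized Nash Equilibrium Problem (GNEP) with shared linear equality constraints, agents can reach an equilibrium by exchanging only their decisions, but which one they reach depends on their initial multipliers. We ask how many further signals they need to reach the variational equilibrium (v-GNE) from every initial state. We consider strongly monotone games in which $N$ agents all take part in $p$ constraints, and time-invariant algorithms that come to rest. The answer is exactly $\min\{(N-1)p,\lceil N(p+1)/2\rceil\}$ point-to-point scalar channels, about half a multiplier vector per agent. Exponential convergence takes exactly $(N-1)p$. We also treat prescribed networks, individual constraints and discrete time, and illustrate the construction on multi-robot placement.

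## I. Introduction

Games with shared constraints describe agents that compete for common resources [1], [2]. They usually have many Generalized Nash Equilibria (GNEs). The v-GNE is the one at which all agents face the same multiplier, and distributed methods compute it by exchanging multipliers and auxiliary variables with their neighbors [3], [4].

Yin, Hong and Elia [5] showed that this exchange can be dropped if every agent integrates the constraint residual itself; see also [6]. Differences between multipliers are then conserved. The v-GNE is reached from identical initial multipliers, but a single corrupted memory shifts the limit permanently. Decentralized integral control of power networks has the same dependence on initial values [7]. A constant leak removes it at the cost of exactness [8], while exact initialization-free methods again exchange whole multiplier vectors [9]. This leaves a basic question: *when decisions are already observed, how much more must be exchanged to remove the dependence on initialization?*

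Counting real messages at equilibrium is classical in mechanism theory [10], including for individually addressed messages [11]. The closest work concerns testing whether $N$ bit strings held in a network are equal [12]. Alon, Efremenko and Sudakov [13] proved that on Hamiltonian graphs the cost is asymptotically $N/2$ strings, while linear protocols need $N-1$. Vrana and Christandl [14] obtained an edge-connectivity formula for a related problem on entangled states. These are asymptotic results about fixed inputs. Here the same channels must detect a disagreement and repair it while the game is being played, and we want the exact count.

We borrow the ring of [13], the convexity argument of Behrend [15] on which it rests, and the quadratic form of [14]. Our lower bounds start from the cut-and-paste argument used in [10], [13]. The main contributions are:

1. We prove that the least number of scalar channels for initialization-free v-GNE seeking is
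$$m^\star(N,p):=\min\Big\{(N-1)p,\ \Big\lceil \tfrac{N(p+1)}{2}\Big\rceil\Big\}.$$
The algorithm attaining the second term uses the constraint residual to trigger repairs and converges at rate $O(t^{-1/2})$.
2. We prove that a network supports exponential convergence if and only if it contains $p$ edge-disjoint spanning trees. For asymptotic convergence, edge connectivity $p$ is necessary and $p+2N-3$ is sufficient.
3. We show that without channels, any algorithm that can always rest at the v-GNE can rest at every GNE. The dependence on initialization in [5] is therefore unavoidable.

## II. Preliminaries

### A. Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\lambda^j$ for the $j$-th component of $\lambda$. The letters $c,C$ denote positive constants that may change from line to line. Graphs may have parallel edges but no loops.

### B. Generalized Nash Equilibrium Problems (GNEPs)

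There are $N\ge2$ agents and $p\ge1$ shared constraints. Agent $v$ chooses $z_v\in\mathbb R^{n_v}$ to solve
$$\min_{z_v} f_v(z_v,\mathbf z_{-v})\quad\text{subject to}\quad g(\mathbf z):=\sum_{u=1}^N A_uz_u-\mathbf c=\mathbf 0_p .$$
Let $A=[A_1,\dots,A_N]$ and $n=\sum_v n_v$, and let $F(\mathbf z)$ stack the gradients $\nabla_{z_v}f_v$. Individual constraints are added in Section III-C.

**Assumption 1.** The map $F$ is $\delta$-strongly monotone and $L_f$-Lipschitz.

**Assumption 2.** Every $A_v$ has rank $p$.

Assumption 2 holds, for example, for the resource constraint $\sum_v z_v=\mathbf c$. We fix $A,\mathbf c,\delta,L_f$, and a *game* means any choice of costs satisfying Assumption 1. A point $\mathbf z$ is a GNE if and only if there are multipliers $\lambda_v\in\mathbb R^p$ with
$$g(\mathbf z)=\mathbf 0,\qquad \nabla_{z_v}f_v(\mathbf z)+A_v^\top\lambda_v=\mathbf 0\quad\text{for all }v. \tag{1}$$
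These multipliers are unique by Assumption 2. Exactly one GNE has equal multipliers [2]. It is the v-GNE $\mathbf z^\star$, and its multiplier is $\lambda^\star$.

### C. Protocols

**Definition 1 (Protocol).** A protocol has a directed graph $\mathcal H$ on $[N]$, whose edges are called *channels*. Agent $v$ has a state $x_v$ in a Euclidean space, with $z_v$ among its coordinates. A channel $e$ from $u$ to $v$ shows $v$ one fixed coordinate $w_e$ of $x_u$. The states follow
$$\dot x_v=\Phi_v\big(x_v,\ \mathbf z_{-v},\ (w_e)_{e\text{ enters }v};\ f_v\big).$$
The rule $\Phi_v$ may depend on $f_v$ in any way, subject to one condition. When $f_v$ is replaced by $f_v-b_v^\top z_v$, the rule is jointly continuous in $b_v$ and its other arguments.

Decisions are thus observed for free, and every other signal is counted. The equality-constrained dynamics of [5], namely $\dot z_v=-\nabla_{z_v}f_v-A_v^\top\lambda_v$ and $\dot\lambda_v=g(\mathbf z)$, form a protocol with no channels.

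**Definition 2.** A protocol is *initialization-free* if, in every game, it has a globally asymptotically stable equilibrium point whose decision is the v-GNE. It is *exponential* if, in addition, this point is always locally exponentially stable and the continuity in Definition 1 is local Lipschitz continuity.

## III. Proposed Distributed Algorithm

Agent 1, the *leader*, stores a full multiplier $\lambda\in\mathbb R^p$. The other agents, the *followers*, store copies of some of its first $k<p$ components and reconstruct the rest from the channels. The same channels give the leader a number $D$ that is positive when the copies disagree. The leader then biases the last constraint, so that $g\neq\mathbf 0$. All agents see this and apply a leak that pulls the copies together.

Follower $v$ stores $y_v^j$ for $(v,j)$ in a set $I\subseteq\{2,\dots,N\}\times[k]$. Let $\Delta$ stack the differences $\Delta_v^j:=y_v^j-\lambda^j$.

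**Definition 3 (Encoding).** Number the channels. An encoding consists of:

- for each channel $e$, a function $\Theta_e$ of the numbers its sender stores and of the channels $e'<e$ entering the sender;
- for each agent, an estimate $\Lambda_v\in\mathbb R^p$ computed from its stored numbers and entering channels, with $\Lambda_1=\lambda$;
- a function $D(\lambda,w)$ that uses only the channels entering the leader.

The triangular system $w=\Theta(w,\lambda,y)$ has a unique solution $\bar w(\lambda,y)$. We require:

- **(E1)** All $\Theta_e$ and $\Lambda_v$ are globally Lipschitz. The function $D$ is locally Lipschitz, and globally Lipschitz in $w$ uniformly in $\lambda$.
- **(E2)** If $\Delta=\mathbf 0$ and $w=\bar w$, then $D=0$ and $\Lambda_v=\lambda$ for all $v$.
- **(E3)** On each bounded set of $(\lambda,y)$, we have $D(\lambda,\bar w)\ge c\|\Delta\|^2$ for some $c>0$.

Fix $\kappa\in\{1,2\}$ and put $\psi(s)=s^\kappa/(1+s^\kappa)$. Then $\psi(s)\le\min\{s,1\}$ for $s\ge0$.

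> **Algorithm 1: Continuous-Time Dynamics for Agent $v$**
>
> 1. **Input:** any initial state, and gains $\eta\in(0,1]$, $\tau>0$.
> 2. $\dot z_v=-\nabla_{z_v}f_v(\mathbf z)-A_v^\top\Lambda_v$.
> 3. If $v$ is a follower: $\dot y_v^j=g^j-\eta\,\psi(\|g\|)\tanh y_v^j$ for $(v,j)\in I$.
> 4. If $v$ is the leader: $\dot\lambda^j=g^j-\eta\,\psi(\|g\|)\tanh\lambda^j$ for $j\le k$, $\ \dot\lambda^j=g^j$ for $k<j<p$, and $\dot\lambda^p=g^p-\eta\,\psi(|D|)$.
> 5. $\tau\dot w_e=\Theta_e-w_e$ for each outgoing channel $e$.

### A. Convergence Analysis

Put $\tilde{\mathbf z}=\mathbf z-\mathbf z^\star$, $\tilde\lambda=\lambda-\lambda^\star$, $\xi=(\tilde{\mathbf z},\tilde\lambda)$ and $r=w-\bar w(\lambda,y)$. By (E1), $\bar w$ is globally Lipschitz, so $(\xi,\Delta,r)$ is a bi-Lipschitz change of coordinates. By (E2), its origin is an equilibrium point. Comparing any state with the one that has the same $\lambda$ and $\Delta=\mathbf 0$, $r=\mathbf 0$ gives
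$$\|\Lambda_v-\lambda\|+|D|\le C(\|\Delta\|+\|r\|). \tag{2}$$
Differential inequalities below hold for almost every $t$.

**Lemma 1.** There are a weighted Euclidean norm $\|\cdot\|_*$ and a constant $C$, both depending only on the encoding, such that
$$\tfrac{d}{dt}\|r\|_*\le-\tfrac1{2\tau}\|r\|_*+C\big(\|g\|+\psi(|D|)\big).$$

*Proof.* Let $\|r\|_*^2=\sum_e\omega^{2e}r_e^2$ with $0<\omega<1$. Since $\Theta_e$ depends only on earlier channels, $\omega^e|\Theta_e(w)-\Theta_e(w')|\le C\omega\|w-w'\|_*$. For small $\omega$, the map $\Theta$ is therefore a $\frac12$-contraction in $w$. Now
$$\tau\dot r=-r+\Theta(w)-\Theta(\bar w)-\tau\dot{\bar w},$$
and lines 3 and 4 give $\|\dot{\bar w}\|_*\le C(\|g\|+\psi(|D|))$. ∎

**Lemma 2.** Along every trajectory, $\|\Delta\|$ is nonincreasing. Along every bounded trajectory, $\|\Delta(t)\|=O(t^{-1/(2\kappa^2)})$.

*Proof.* The first claim follows from
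$$\dot\Delta_v^j=-\eta\,\psi(\|g\|)\,(\tanh y_v^j-\tanh\lambda^j).$$

Fix a bounded trajectory, and let constants depend on it and on $\eta,\tau$. Then $\frac d{dt}\|\Delta\|^2\le-c\,\psi(\|g\|)\|\Delta\|^2$. Also $\psi(s)\ge cs^\kappa$ for all values $s$ taken by $\|g\|$ and $|D|$.

Take an interval of length $T\ge1$ on which $\epsilon\le\|\Delta\|\le2\epsilon$, and let $\langle\cdot\rangle$ denote the mean over it. Since $\|\Delta\|$ loses at most a factor of two, $\langle\psi(\|g\|)\rangle\le C/T$. Jensen's inequality gives $\langle\|g\|\rangle\le CT^{-1/\kappa}$. Since $\lambda^p$ is bounded, line 4 yields
$$\eta\langle\psi(|D|)\rangle\le\langle\|g\|\rangle+C/T\le CT^{-1/\kappa}.$$
Hence $\langle|D|\rangle\le CT^{-1/\kappa^2}$ by Jensen's inequality, and $\langle\|r\|\rangle\le CT^{-1/\kappa}$ by integrating Lemma 1. By (E3) and (E1),
$$c\epsilon^2\le\langle D(\lambda,\bar w)\rangle\le\langle|D|\rangle+C\langle\|r\|\rangle\le CT^{-1/\kappa^2}.$$
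Thus $\|\Delta\|$ spends time at most $\max\{1,C\epsilon^{-2\kappa^2}\}$ in $[\epsilon,2\epsilon]$. Summing over dyadic $\epsilon$ gives the rate. ∎

The next lemma uses the familiar Lyapunov function with a cross term [16], [6].

**Lemma 3.** There is a positive definite quadratic form $W(\xi)$ such that, along $\dot{\mathbf z}=-F(\mathbf z)-A^\top\lambda+d_1$ and $\dot\lambda=g(\mathbf z)+d_2$,
$$\dot W\le-c\|\xi\|^2+C\|\xi\|(\|d_1\|+\|d_2\|).$$
The form and the constants depend only on $A,\delta,L_f$.

*Proof.* Take $W=\frac12\|\xi\|^2+\beta\tilde\lambda^\top A\tilde{\mathbf z}$ with $\beta>0$ small. For $d_1=\mathbf 0$ and $d_2=\mathbf 0$,
$$\dot W\le-\big(\delta-\beta\|A\|^2-\tfrac\beta2L_f^2\big)\|\tilde{\mathbf z}\|^2-\tfrac\beta2\|A^\top\tilde\lambda\|^2,$$
and $A^\top$ is injective. The inputs add at most $\|\nabla W\|(\|d_1\|+\|d_2\|)$. ∎

**Theorem 1.** For every encoding there are $\eta,\tau>0$, depending only on the encoding and on $A,\delta,L_f$, for which Algorithm 1 is initialization-free. Every trajectory converges at rate $O(t^{-1/(2\kappa^2)})$, which is $O(t^{-1/2})$ for $\kappa=1$.

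*Proof.* By (2) and $\|g\|\le\|A\|\|\xi\|$, Lemma 3 applies with
$$\|d_1\|+\|d_2\|\le C(\eta\|\xi\|+\|\Delta\|+\|r\|).$$
For $U=W+\frac12\|r\|_*^2$, Lemmas 1 and 3 give
$$\dot U\le-(c-C\eta)\|\xi\|^2-\tfrac1{2\tau}\|r\|_*^2+C(\|\xi\|+\|r\|)(\|\Delta\|+\|r\|),$$
with constants independent of $\eta$, $\tau$ and the game. For small $\eta$ and $\tau$, Young's inequality yields
$$\dot U\le-cU+C\|\Delta\|^2. \tag{3}$$
Since $\|\Delta\|$ is nonincreasing, the equilibrium point is stable and all trajectories are bounded. Lemma 2 and (3) then give convergence at the stated rate. ∎

### B. Encodings with Few Channels

**Lemma 4.** For $N\ge3$ and $p\ge2$, there is an encoding with $\lceil N(p+1)/2\rceil$ channels.

*Proof.* Let $k=\lfloor p/2\rfloor$ and $\sigma(s)=2s+\sqrt{1+s^2}$, so that $1<\sigma'<3$ and $\sigma''>0$. Write $\Sigma_v=\sum_{j:(v,j)\in I}\sigma(y_v^j)$.

A *lane* is a directed cycle through the leader that carries a running sum. The leader sends a start value, and each follower on the lane forwards what it receives plus an increment. We build $k+1$ lanes:

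- Lane $j\le k$ starts with $\lambda^{k+j}$, and its increments total $S^j=\sum_{v:(v,j)\in I}y_v^j$.
- Lane $k+1$ starts with $\lambda^p$, and its increments total $S=\sum_v\Sigma_v$.

*Odd $p=2k+1$.* Every follower stores all $k$ components and lies on all lanes, with increments $y_v^j$ and $\Sigma_v$. This uses $N(k+1)=N(p+1)/2$ channels.

*Even $p=2k$.* Lanes $j<k$ are as before. Group the followers into $M\ge1$ pairs $(u,u')$. If $N$ is even, one follower $v_0$ is left over.

- Agent $u$ stores all $k$ components and lies on lane $k$, but not on lane $k+1$. It adds $y_u^k$. It also sends $\Sigma_u$ to $u'$ on a separate channel.
- Agent $u'$ stores the first $k-1$ components and lies on lane $k+1$, but not on lane $k$. It adds $\Sigma_u+\Sigma_{u'}$.
- Agent $v_0$ stores all $k$ components and comes first on both lanes, adding $y_{v_0}^k$ and $\Sigma_{v_0}$ respectively. Both lanes start with $\lambda^p$, so one channel from the leader to $v_0$ serves both.

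The last two lanes and the pairs use $3M+2$ channels if $N=2M+1$, and $3M+3$ if $N=2M+2$. The total is $N(k-1)+\lceil3N/2\rceil=\lceil N(p+1)/2\rceil$. Number the pair channels first, and then each lane along its direction.

*Estimates.* A follower takes its own copies as $\Lambda_v^1,\dots,\Lambda_v^k$. An agent $u'$ lacks the last copy and uses $\sigma^{-1}(w_e-\Sigma_{u'})$ instead, where $e$ is its pair channel. From these $k$ numbers, the follower computes what the earlier increments on its lanes would be if all copies agreed with them. Subtracting these from the incoming values gives estimates of the start values, which cover $\lambda^{k+1},\dots,\lambda^p$.

*Detection.* The leader obtains $S^j$ and $S$ by subtracting the start values from the returning lanes. With $\nu_j$ the number of follower copies of component $j$, it sets
$$D=S-\sum_{j=1}^k\Big[\nu_j\,\sigma(\lambda^j)+\sigma'(\lambda^j)\,(S^j-\nu_j\lambda^j)\Big].$$
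At $w=\bar w$ this equals
$$\sum_{(v,j)\in I}\Big[\sigma(y_v^j)-\sigma(\lambda^j)-\sigma'(\lambda^j)\Delta_v^j\Big].$$
Thus (E2) holds, and (E3) follows from $\sigma''>0$. Finally, (E1) holds because $\sigma$ and $\sigma^{-1}$ are Lipschitz and $\sigma'$ is smooth and bounded. ∎

For prescribed networks we use a theorem of Lovász, Saks and Schrijver [17]. It states that the vertices of a $k$-connected graph with $m>k$ vertices can be assigned vectors in $\mathbb R^{m-k}$ so that nonadjacent vertices receive orthogonal vectors and any $m-k$ of the vectors are linearly independent. As in [14], we apply it to a line graph.

**Lemma 5.** Let $N\ge3$ and $p\ge2$. Suppose an undirected graph on $[N]$ has two edge-disjoint spanning trees whose removal leaves a $(p-1)$-edge-connected graph $\mathcal H_0$. Then some orientation of the graph carries an encoding.

*Proof.* Let $k=p-1$, and let $\mathcal H_0$ have $m$ edges. All its degrees are at least $k$, so $m>k$, and its line graph is $k$-connected. Take the vectors $q_e\in\mathbb R^{m-k}$ given by [17]. The form $Q(w)=\|\sum_e w_eq_e\|^2$ has no cross terms between disjoint edges. Hence $Q=\sum_vQ_v$, where $Q_v$ involves only edges at $v$.

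The kernel of $Q$ has dimension $k$, so it equals $\{(a_e^\top s)_e:s\in\mathbb R^k\}$ for some vectors $a_e$. A nonzero kernel vector has at most $k-1$ zero entries. Therefore the $a_e$ at any one vertex span $\mathbb R^k$.

Every follower stores all $k$ components. Put $y_1^j=\lambda^j$ and $\hat y_v=(\tanh y_v^j)_{j\le k}$. The first tree relays $\lambda^p$ from the leader, which completes the estimates $\Lambda_v$. Orient $\mathcal H_0$ arbitrarily, and let an edge $e$ leaving $u$ carry $a_e^\top\hat y_u$. Agent $v$ computes
$$Q_v+\sum_{e\text{ enters }v\text{ in }\mathcal H_0}(w_e-a_e^\top\hat y_v)^2 .$$
Here it uses $a_e^\top\hat y_v$ for its outgoing edges and clips incoming values to $[-\|a_e\|_1,\|a_e\|_1]$. The second tree adds these numbers toward the leader, and $D$ is the total. Clipping gives (E1).

At $w=\bar w$, clipping is inactive and $D$ is a positive semidefinite quadratic form in $(\hat y_v)_v$. It vanishes exactly when there is an $s$ with $a_e^\top\hat y_v=a_e^\top s$ for every $v$ and every edge $e$ at $v$. This means that all $\hat y_v$ are equal. Hence (E2) holds and $D\ge c\sum_v\|\hat y_v-\hat y_1\|^2$, which gives (E3). ∎

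### C. Individual Constraints

Suppose now that $z_v$ must also lie in a closed convex set $Z_v$, and let $Z=\prod_vZ_v$. The v-GNE satisfies $g(\mathbf z^\star)=\mathbf 0$ and $(\mathbf z-\mathbf z^\star)^\top(F(\mathbf z^\star)+A^\top\lambda^\star)\ge0$ for all $\mathbf z\in Z$.

Project line 2 onto the tangent cone of $Z_v$. The result is a projected dynamical system, whose solutions are unique and depend continuously on the initial state [18]. Lemmas 1 and 2 remain valid because they do not use line 2.

**Theorem 2.** Suppose that $g(\mathbf z^\circ)=\mathbf 0$ for some interior point $\mathbf z^\circ$ of $Z$, and that $\lambda^\star$ is unique. Let $\kappa=2$. For all sufficiently small $\eta$ and $\tau$, now depending on the game, every trajectory of the projected algorithm converges to the v-GNE.

*Proof.* Let $A^+$ be a right inverse of $A$. For small $\gamma>0$, the point
$$\hat{\mathbf z}(\lambda)=\mathbf z^\circ-\gamma A^+\lambda\big/\sqrt{1+\|\lambda\|^2}$$
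lies in $Z$ for all $\lambda$. With $\zeta=\mathbf z-\hat{\mathbf z}(\lambda)$, we have $g=A\zeta-\gamma\lambda/\sqrt{1+\|\lambda\|^2}$ and $\|\dot\lambda\|\le C(1+\|\zeta\|)$. The leak has the sign of $-\lambda^j$, so
$$\lambda^\top\dot\lambda\le\lambda^\top A\zeta-\gamma(\|\lambda\|-1)+\eta\|\lambda\|.$$
Since $\hat{\mathbf z}\in Z$, the projection can only decrease $\zeta^\top\dot{\mathbf z}$. Moreover, $F(\hat{\mathbf z})$ is bounded. Hence $U_1=\frac12(\|\zeta\|^2+\|\lambda\|^2+\|r\|_*^2)$ satisfies
$$\dot U_1\le-(\delta-C\gamma)\|\zeta\|^2-(\gamma-\eta)\|\lambda\|-\tfrac1{2\tau}\|r\|_*^2+C(1+\|\zeta\|)(1+\|\Delta\|+\|r\|).$$
Fix $\gamma$ small, and take $\eta\le\gamma/2$ and $\tau$ small. Then
$$\dot U_1\le-c(\|\zeta\|^2+\|\lambda\|+\|r\|^2)+C(1+\|\Delta\|^2),$$
with constants independent of $\eta$ and $\tau$. Thus trajectories are bounded, and $\Delta\to\mathbf 0$ by Lemma 2. The limit set of any trajectory lies in $\{\Delta=\mathbf 0,\ \|\lambda\|\le R\}$, with $R$ independent of $\eta$, $\tau$ and the initial state.

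On that set, $\psi(s)\le s^2$ and (2) give $\tilde\lambda^\top(\dot\lambda-g)\le C\eta(\|\tilde{\mathbf z}\|^2+\|r\|^2)$. So $U_2=\frac12(\|\xi\|^2+\|r\|_*^2)$ satisfies
$$\dot U_2\le-(\delta-C\eta)\|\tilde{\mathbf z}\|^2-\tfrac1{2\tau}\|r\|_*^2+C\|r\|(\|\tilde{\mathbf z}\|+\|r\|)\le-\tfrac\delta2\|\tilde{\mathbf z}\|^2-\|r\|^2$$
for small $\eta$ and $\tau$.

The limit set is compact and invariant. Take a point of it that maximizes $U_2$, and a backward orbit from this point within the limit set. Along that orbit $U_2$ is constant, so $\mathbf z=\mathbf z^\star$ and $r=\mathbf 0$. Then $\lambda$ is constant and is a multiplier of $\mathbf z^\star$, so it equals $\lambda^\star$. The maximum of $U_2$ is therefore zero. ∎

### D. Discretization for Discrete-Time Algorithms

Write Algorithm 1 as $\dot x=\Phi(x)$. The forward scheme $x^+=x+\alpha\Phi(x)$ sends one number per channel in each iteration, and all channels transmit simultaneously.

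**Theorem 3.** In the setting of Theorem 1, there is $\alpha>0$, independent of the game, for which the forward scheme has the same globally asymptotically stable point and the same polynomial rate.

*Proof.* Let $\alpha\le\min\{\tau,1\}$. Each $\Delta_v^j$ is multiplied by $1-\alpha\eta\psi(\|g\|)\vartheta$, where $\vartheta\in(0,1]$ is a difference quotient of $\tanh$ and is bounded away from zero on bounded sets. The proof of Lemma 1 gives
$$\|r^+\|_*\le\big(1-\tfrac{\alpha}{2\tau}\big)\|r\|_*+\alpha C\big(\|g\|+\psi(|D|)\big).$$
So Lemma 2 holds with sums in place of integrals. Square the last inequality and expand the quadratic form $W$. The estimates leading to (3) give
$$U^+-U\le\alpha(-cU+C\|\Delta\|^2)+\alpha^2C_\tau(U+\|\Delta\|^2).$$
For small $\alpha$, we conclude as in Theorem 1. ∎

## IV. Lower Bounds and Optimality

Fix a base game. For $b\in\mathbb R^n$, let $G(b)$ be the game with costs $f_v-b_v^\top z_v$, and let $\Phi(x;b)$ be the closed-loop vector field. The arguments below assemble one state from equilibrium points of different games. We begin with protocols that have no channels.

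**Theorem 4.** Suppose a protocol has no channels and, in every game, has some equilibrium point whose decision is the v-GNE. Then, in every game, every GNE is the decision of an equilibrium point.

*Proof.* Let $\mathbf z$ be a GNE with multipliers $\lambda_u$. Fix $v$ and put $b_u=A_u^\top(\lambda_v-\lambda_u)$ for all $u$. By (1), $\mathbf z$ is the v-GNE of $G(b)$, and agent $v$ has its original cost in this game. Take $x_v$ from the corresponding equilibrium point. Doing so for each $v$ gives a state of the original game with decision $\mathbf z$ in which every agent is at rest. ∎

From now on the protocol is initialization-free, so $G(b)$ has a unique equilibrium point $\bar x(b)$.

**Lemma 6.** The base game can be chosen so that $\bar x$ is continuous near $b=\mathbf 0$. For an exponential protocol, it can be chosen so that $\bar x$ is Lipschitz near $\mathbf 0$ and
$$\|x-\bar x(b)\|\le C\|\Phi(x;b)\|\quad\text{for }(x,b)\text{ near }(\bar x(\mathbf 0),\mathbf 0). \tag{4}$$

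*Proof.* For integers $i\ge1$, let $B_i$ be the set of $b$ with $\|\bar x(b)\|\le i$. In the exponential case, also require
$$\|x(t)-\bar x(b)\|\le ie^{-t/i}\|x(0)-\bar x(b)\|\quad\text{whenever }\|x(0)-\bar x(b)\|<1/i.$$
If points $b^l\in B_i$ converge to $b$, every limit point of $\bar x(b^l)$ is an equilibrium point of $G(b)$, and so equals $\bar x(b)$. Hence $\bar x$ is continuous on $B_i$ and $B_i$ is closed. In the exponential case, closedness also uses continuous dependence of solutions on the data. The sets $B_i$ cover $\mathbb R^n$, so by Baire's theorem one of them has an interior point. Shift the base game to that point.

In the exponential case, choose $T$ with $ie^{-T/i}\le\frac12$. Grönwall's inequality gives
$$\tfrac12\|x(0)-\bar x(b)\|\le\|x(T)-x(0)\|\le C\|\Phi(x(0);b)\|,$$
which is (4). Taking $x=\bar x(b')$ in (4) gives the Lipschitz property. ∎

For $\theta=(\theta_1,\dots,\theta_N)\in(\mathbb R^p)^N$, put $b[\theta]=(A_v^\top\theta_v)_v$. In $G(b[\theta])$, the point $\mathbf z^\star$ is a GNE with multipliers $\lambda^\star+\theta_v$. It is the v-GNE exactly when all $\theta_v$ are equal.

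In particular, for $s\in\mathbb R^p$ the state $X(s):=\bar x(A^\top s)$ has decision $\mathbf z^\star$. Let $\phi_e(s)$ be its value on channel $e$, and define the mixed state
$$x[\theta]=\big(X_1(\theta_1),\dots,X_N(\theta_N)\big).$$

**Lemma 7.** If $\phi_e(\theta_u)=\phi_e(\theta_v)$ for every channel $e$ with endpoints $u,v$, then all $\theta_v$ are equal.

*Proof.* Consider the state $x[\theta]$ in the game $G(b[\theta])$. Agent $v$ has the same cost, state, observed decisions and incoming values as at $X(\theta_v)$, so it is at rest. Thus $x[\theta]$ is the equilibrium point, and $\mathbf z^\star$ is the v-GNE of this game. ∎

**Lemma 8.** Suppose that continuous functions $\phi_e$ on a nonempty open set $\Omega\subseteq\mathbb R^p$ have the property of Lemma 7 for all $\theta\in\Omega^N$. Then the underlying undirected graph is $p$-edge-connected and has at least $m^\star(N,p)$ edges.

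*Proof.* Give the value $s$ to one side of a cut and $s'\ne s$ to the other. Some edge of the cut must distinguish them. So the functions on the cut form a continuous injection of $\Omega$, and invariance of domain shows that there are at least $p$ of them.

For the count, use induction on $N$, starting from $m^\star(1,p)=0$. If all degrees are at least $p+1$, there are at least $\lceil N(p+1)/2\rceil$ edges.

Otherwise some vertex $v$ has degree exactly $p$. The functions on its edges form a continuous injection $\Omega\to\mathbb R^p$. Its image is open by invariance of domain, and so contains an open box $B$, a product of intervals. Let $\Omega'$ be the preimage of $B$.

Suppose that values $\theta_u\in\Omega'$, $u\ne v$, satisfy the equalities on all edges not at $v$. For each edge $e$ at $v$, evaluate $\phi_e$ at the value of its other endpoint. Because $B$ is a product, the resulting vector lies in $B$. Some $\theta_v\in\Omega$ therefore satisfies the remaining $p$ equalities, and so all $\theta_u$ are equal.

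Thus the graph without $v$ has the same property on $\Omega'$. The number of edges is at least $p+m^\star(N-1,p)$. This is at least $m^\star(N,p)$ because $p\ge(p+1)/2$. ∎

Say that an undirected graph *supports* a protocol if the protocol's channels can be obtained by orienting some of its edges. We use the Nash-Williams–Tutte theorem [19]: a graph contains $p$ edge-disjoint spanning trees if and only if every partition of its vertices into $l$ parts is crossed by at least $(l-1)p$ edges.

**Theorem 5.** Let $\mathcal H$ be an undirected graph on $[N]$.

1. It supports an exponential protocol if and only if it contains $p$ edge-disjoint spanning trees.
2. If it supports an initialization-free protocol, then it is $p$-edge-connected. If it is $(p+2N-3)$-edge-connected, then it supports one.

*Proof.* For sufficiency in part 1, root each tree at agent 1, and let $\pi_j(v)$ be the parent of $v$ in tree $j$. Use
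$$\dot z_v=-\nabla_{z_v}f_v-A_v^\top\lambda_v,\qquad\dot\lambda_1=g,\qquad\dot\lambda_v^j=g^j+\lambda^j_{\pi_j(v)}-\lambda_v^j\quad(v\ne1). \tag{5}$$
The differences $\lambda_v-\lambda_1$ obey a triangular linear system with all eigenvalues $-1$. Lemma 3 then gives global exponential stability.

For necessity, the $\phi_e$ are Lipschitz near $\mathbf 0$ by Lemma 6. By Rademacher's theorem and a small shift of the base game, we may assume that they are differentiable at $\mathbf 0$. Put $a_e=\nabla\phi_e(\mathbf 0)$.

Suppose the trees do not exist. Then some partition into $l$ parts is crossed by fewer than $(l-1)p$ channels. The vectors $\theta$ that are constant on each part form a space of dimension $lp$. Within it, the equations $a_e^\top(\theta_u-\theta_v)=0$, one for each crossing channel, leave a subspace of dimension greater than $p$. Choose a solution whose blocks are not all equal.

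In the state $x[\epsilon\theta]$, the values received by agent $v$ differ by $o(\epsilon)$ from those it receives at $X(\epsilon\theta_v)$. Hence $\Phi(x[\epsilon\theta];b[\epsilon\theta])=o(\epsilon)$. By (4), the v-GNE of $G(b[\epsilon\theta])$ is $\mathbf z^\star+o(\epsilon)$. Let $\lambda_\epsilon$ be its multiplier. Subtracting the conditions (1) for this game and the base game gives
$$\epsilon\,b[\theta]-A^\top(\lambda_\epsilon-\lambda^\star)=o(\epsilon).$$
So $b[\theta]$ lies in the range of $A^\top$. By Assumption 2, all $\theta_v$ are equal, a contradiction.

In part 2, necessity follows from Lemmas 6–8. For sufficiency, use (5) if $N=2$ or $p=1$. Otherwise, remove two spanning trees in turn. Each removal lowers the edge connectivity by at most $N-1$, so Lemma 5 and Theorem 1 apply. ∎

**Theorem 6.** The least number of channels of an initialization-free protocol is $m^\star(N,p)$. The least number of channels of an exponential protocol is $(N-1)p$.

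*Proof.* The second statement follows from part 1 of Theorem 5. For the first, Lemmas 6–8 give the lower bound. If $m^\star=(N-1)p$, it is attained by (5). Otherwise $N\ge3$ and $p\ge2$, and it is attained by Lemma 4 and Theorem 1. ∎

**Remark 1.** The two numbers differ exactly when $(N-2)(p-1)\ge4$. Edge connectivity $p$ alone is not sufficient. A ring with $N\ge3$ and $d$ channels per link has edge connectivity $2d$. It supports $p=2d-1$ by the construction in Lemma 4, or by (5) when $d=1$, but not $p=2d$ by Theorem 6.

**Remark 2.** A recent preprint [20] states that, for a universal constant $C_0$, every $l$-edge-connected graph has a spanning tree containing at most a fraction $C_0/l$ of each cut. Removing such a tree lowers the edge connectivity by at most $C_0$. Granting that result, the term $2N-3$ in Theorem 5 can be replaced by an absolute constant. Nothing else here depends on it.

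**Remark 3.** The bound $m^\star$ uses only the equilibrium equations, so it also holds for iterations $x^+=x+\Phi(x)$. It extends to algorithms with many equilibrium points, provided all of them have the v-GNE as decision and $X(s)$ can be chosen continuously on an open set. It does not apply to time-varying algorithms or to those that never come to rest. A shared clock, for example, lets agents send components in turn or reset their multipliers together.

## V. Multi-Robot Placement Problem

Consider the placement problem of [5] with one task. The robots' mean position must equal a given center, so $A_v=I_p$. Here $p=2$ in the plane, and $p=2T$ for a plan over $T$ time slots. With anchors $P_v$ and a common weight $\rho\ge0$, the costs
$$f_v=\|z_v-P_v\|^2+\rho\sum_{u\ne v}\|z_v-z_u\|^2$$
satisfy Assumption 1 with $\delta=2$ and $L_f=2+2\rho N$. Range limits $\|z_v-P_v\|\le R_v$ can be added under the hypotheses of Theorem 2.

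In the plane, the first saving occurs with six robots. Robots 2, 3 and 4 store one copy $y_v$ of $\lambda^1$ each, while robots 5 and 6 store none. Table I lists the nine channels of Lemma 4.

*Table I. An optimal encoding for six robots in the plane.*

| Channel | $\Theta_e$ | Channel | $\Theta_e$ | Channel | $\Theta_e$ |
|---|---|---|---|---|---|
| 1→2 | $\lambda^2$ | 4→1 | $w_{34}+y_4$ | 2→5 | $w_{12}+\sigma(y_2)$ |
| 2→3 | $w_{12}+y_2$ | 3→5 | $\sigma(y_3)$ | 5→6 | $w_{25}+w_{35}$ |
| 3→4 | $w_{23}+y_3$ | 4→6 | $\sigma(y_4)$ | 6→1 | $w_{56}+w_{46}$ |

For instance, $\Lambda_4=(y_4,\ w_{34}-2y_4)$ and $\Lambda_6=(\sigma^{-1}(w_{46}),\ w_{56}-2w_{46})$. The leader computes
$$D=w_{61}-\lambda^2-3\sigma(\lambda^1)-\sigma'(\lambda^1)\,(w_{41}-\lambda^2-3\lambda^1).$$
By Theorem 6, eight channels cannot suffice, and exponential convergence needs ten.

Table II gives the counts for twelve robots. Its last column is for a consensus scheme that sends a multiplier and an auxiliary vector both ways along a spanning tree.

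*Table II. Scalar channels in addition to the decisions, for $N=12$.*

| $p$ | Minimum | Minimum with exponential rate | Consensus scheme |
|---|---|---|---|
| 2 | 18 | 22 | 88 |
| 3 | 24 | 33 | 132 |
| 20 | 126 | 209 | 836 |

## VI. Conclusion

We determined exactly how many scalar channels make v-GNE seeking independent of initialization when all agents share all constraints. About half a multiplier vector per agent is necessary and sufficient. Exponential convergence requires a full vector for every agent but one, so the saving always costs speed. We have not shown that $t^{-1/2}$ is the best rate with $m^\star$ channels. The exact count also remains open when agents take part in different subsets of the constraints, as in placement with several tasks.
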